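# The Sample Complexity of Testing Missing Completely at Random in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many datasets contain a large number $d$ of discrete variables, of which each record shows only $k$. We ask how many records are needed to test whether such data are missing completely at random, that is, whether the observed marginals come from one joint distribution. For uniformly distributed patterns, fixed $k\ge2$, a fixed alphabet, and separation $\varepsilon$ in total variation, the answer is $\Theta\big(d^{k/2}/\varepsilon^2+\min\{d/\varepsilon^4,\ d^k/\varepsilon^2\}\big)$. The bounds match up to constants for all $d>k$ and all $\varepsilon$ below a constant.

## 1 Introduction

Since Rubin (1976), the analysis of incomplete data has started from an assumption about why entries are missing. The simplest is that they are *missing completely at random* (MCAR): the set of observed variables is independent of their values. It allows a learner to treat all fragments as views of one population. Rating data, split questionnaires, and corpora that pair two modalities at a time all consist of such fragments.

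Berrett and Samworth (2023) identified the testable content of this assumption. The distributions seen under the different observation patterns must be *compatible*, meaning that they are marginals of one joint distribution. They obtained nearly minimax tests for particular collections of patterns, such as the three pairwise margins of an $r\times s\times2$ table.

The high-dimensional problem is different. There are about $d^k$ patterns, and most may never appear in the sample. The joint distribution has exponentially many parameters and obeys no structural assumption. Moreover, the marginals can agree on every overlap and still be far from compatible. This leads to our question.

> *How many records are necessary and sufficient to test MCAR when there are many variables and each record shows only a few?*

**Contributions.** In Sec. 2, we formulate the problem. In Sec. 3, we determine its sample complexity up to constant factors. There are three regimes. At constant separation, $\Theta(d^{k/2})$ records suffice, so almost all patterns may go unobserved. At intermediate separation, the complexity is $\Theta(d/\varepsilon^4)$, with exponents that do not depend on $k$. At small separation, testing costs as much as estimating every marginal separately. The upper bound is short and holds for any known distribution of patterns. The main work is a lower bound that loses no logarithmic factor. To our knowledge, the optimal joint dependence on $d$ and $\varepsilon$ was open even for binary variables observed in pairs.

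**Related Work.** The classical test of Little (1988) compares means across patterns. The general test of Berrett and Samworth (2023) detects every fixed incompatible alternative. Its critical value is of order $\sum_S n_S^{-1/2}$, where $n_S$ counts the records with pattern $S$, so in our setting its guarantee requires order $d^{3k}$ records. They measure separation by an incompatibility index that dominates our distance. For our distance, estimating every marginal gives the baseline $O(d^k/\varepsilon^2)$. Bordino and Berrett (2024) address higher dimensions by testing whether the observed covariances have a positive semidefinite completion. That condition is necessary but not sufficient, and our hard alternatives satisfy it.

Our test follows the learn-then-test scheme of Acharya et al. (2015), with the splitting step of Diakonikolas and Kane (2016). Its learning stage is convex aggregation, whose two-regime rate is known (Juditsky and Nemirovski, 2000; Tsybakov, 2003). Estimation lower bounds do not transfer to testing, which is often much easier.

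The first term of our lower bound uses the construction of Paninski (2008). The second uses moment matching (Lepski et al., 1999; Wu and Yang, 2016), which Blanchard et al. (2018) applied to convex null hypotheses. That method usually matches logarithmically many moments and loses logarithmic factors; our constructions avoid the loss. The construction for pairs rests on the classical gap between vector and Boolean correlations (Tsirelson, 1987; Alon and Naor, 2006). We also borrow small-ball estimates and the separate treatment of sparse and spread vectors from random matrix theory (Rudelson and Vershynin, 2008).

## 2 Theoretical Framework

A table of notation is given in Appx. A.

**Observation Model.** Fix $k\ge2$ and an alphabet size $m\ge2$, and let $d>k$. A *pattern* is a $k$-subset of $[d]$, and there are $D=\binom dk$ of them. A *family* $P=(P_S)$ assigns to each pattern a distribution on $[m]^S$. A *record* is a pair $(S,Y)$, where $S$ is a uniform pattern and $Y\sim P_S$. We observe $N$ independent records.

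The family is *compatible* if some distribution $Q$ on $[m]^d$ has marginals $Q_S=P_S$ for all $S$. The record laws of compatible families are exactly those that an MCAR mechanism with uniform patterns can produce. The total variation distance from the record law to this model is
$$
\Delta(P)=\min_Q\frac1D\sum_S\operatorname{TV}(P_S,Q_S).
$$
Let $N^\star(d,\varepsilon)$ be the least $N$ for which some test accepts every compatible family and rejects every family with $\Delta(P)\ge\varepsilon$, each with probability at least $2/3$.

**Consistency and Compatibility.** A family is *consistent* if $P_S$ and $P_{S'}$ always have the same marginal on $S\cap S'$. On the alphabet $\{\pm1\}$, a consistent family is described by coefficients $\hat P(T)$ for $|T|\le k$, through
$$
P_S(y)=2^{-k}\sum_{T\subseteq S}\hat P(T)\,y^T,\qquad y^T=\prod_{i\in T}y_i .
$$
It defines a linear functional $\tilde{\mathbb E}_P$ on polynomials of degree at most $k$ on $\{\pm1\}^d$, by $\tilde{\mathbb E}_P\,x^T=\hat P(T)$.

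Incompatibility is certified by a nonnegative polynomial on which this functional is negative. Suppose that $g(x)=D^{-1}\sum_Sg_S(x_S)$ is nonnegative on the cube. Then $\mathbb E_Qg\ge0$ for every $Q$, while $\tilde{\mathbb E}_Pg=D^{-1}\sum_S\mathbb E_{P_S}g_S$. Hence
$$
\Delta(P)\ \ge\ \frac{-\tilde{\mathbb E}_P\,g}{2\max_S\|g_S\|_\infty}.\tag{1}
$$

## 3 Sample Complexity Guarantees for MCAR Testing

**Theorem 1.** *For every $k,m\ge2$ there is $\varepsilon_0>0$ such that, for all $d>k$ and $0<\varepsilon\le\varepsilon_0$,*
$$
N^\star(d,\varepsilon)\ \asymp\ \frac{d^{k/2}}{\varepsilon^2}+\min\Big\{\frac d{\varepsilon^4},\ \frac{d^k}{\varepsilon^2}\Big\}.
$$
*The implied constants depend only on $k$ and $m$.*

The three regimes are as follows. For $k=2$, the first merges with the second.

| Separation | $N^\star(d,\varepsilon)$ |
|---|---|
| $\varepsilon\gtrsim d^{-(k-2)/4}$ | $d^{k/2}/\varepsilon^2$ |
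| $d^{-(k-1)/2}\lesssim\varepsilon\lesssim d^{-(k-2)/4}$ | $d/\varepsilon^4$ |
| $\varepsilon\lesssim d^{-(k-1)/2}$ | $d^k/\varepsilon^2$ |

Thm. 1 combines the next two results.

**Learning and Testing.** The test projects an empirical distribution onto the MCAR model and estimates the squared residual from fresh records. It does not need uniform patterns. The proof is in Appx. C.

**Theorem 2.** *Let $S$ follow any known distribution on $D$ subsets of $[d]$, each of size at most $k$, and let $\Delta$ average over that distribution. There is a test with both error probabilities at most $1/3$ that uses*
$$
O\Big(\frac{m^k\sqrt D}{\varepsilon^2}+\min\Big\{\frac{m^{2k}d\log m}{\varepsilon^4},\ \frac{m^kD}{\varepsilon^2}\Big\}\Big)
$$
*records. The implied constant is absolute.*

The second term is the cost of the learning stage. One might expect a test to be cheaper, since it returns a single bit. The next result, proved in Appxs. D and E, shows that it is not.

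**Theorem 3.** *In the setting of Thm. 1, there is $c=c(k)>0$ such that:*

1. *$N^\star(d,\varepsilon)\ge c\,d^{k/2}/\varepsilon^2$.*
2. *For $d\ge d_0(k)$, $N^\star(d,\varepsilon)\ge c\min\{d/\varepsilon^4,\ d^k/\varepsilon^2\}$. This holds even if the family is promised to be binary and consistent, with a positive semidefinite matrix of second moments.*

**Mixtures of Weak Blocks.** The hard families in the second part have the form
$$
P=(1-\alpha)\,Q^\circ+\alpha\bar V,\qquad \bar V=\frac1s\sum_{l=1}^sV_l.\tag{2}
$$
Here $Q^\circ$ is a fixed joint distribution, identified with its marginals. The *blocks* $V_l$ are i.i.d. random consistent families. Under the null prior, each block is compatible. Under the alternative prior, $\Delta(P)\gtrsim\alpha/\sqrt s$, provided $s\lesssim d^{k-1}$.

We show that distinguishing the priors takes order $ds^2/\alpha^2$ records. Varying $s$ gives $d/\varepsilon^4$. Taking $s$ maximal and varying $\alpha$ gives $d^k/\varepsilon^2$.

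**Construction 1: Pairs.** For $k=2$, a block gives each variable an angle $\theta_i$ and each pair the correlation $\cos(\theta_i-\theta_j)$. Under the null, the angles are multiples of $\pi/2$. Under the alternative, they are uniform on the circle. A product of correlations has different means in the two cases only if two variables each occur at least four times. Such products are too rare to be useful.

**Construction 2: Larger Patterns.** For $k\ge3$, a block copies a gadget on a constant number of bits into the $d$ variables at random. The two gadgets have identical, deterministic pairwise correlations. Their higher correlations are random and agree in their first $4k$ moments. The alternative obtains part of its variance from independent noise, which no joint distribution can reproduce.

## 4 Conclusion

We determined how many records are needed to test MCAR when many variables are observed $k$ at a time. Outside the coarse regime, testing the assumption costs as much as learning the marginals under it. The result is statistical. Our test optimizes over the marginal polytope, for which exact membership is NP-complete (Pitowsky, 1991), and we do not claim a polynomial running time. The sharp dependence on growing $k$ and $m$, and the case of an unknown pattern distribution, are not settled here.

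# Appendix

## A Notation

| Symbol | Description |
|---|---|
| $\lvert z\rvert$ | Euclidean norm |
| $\lVert z\rVert=\lvert z\rvert/\sqrt d$ | Normalized norm on $\mathbb R^d$ |
| $\mathbf i=(i_1,\dots,i_k)$ | Tuple in $[d]^k$, called *distinct* if no index repeats |
| $\langle A,M\rangle$ | $d^{-k}\sum_{\mathbf i}A(\mathbf i)M(\mathbf i)$ for tensors on $[d]^k$ |
| $\lVert A\rVert_p$ | $L^p$ norm under the uniform distribution on $[d]^k$ |
| $A[z^1,\dots,z^k]$ | $\langle A,z^1\otimes\cdots\otimes z^k\rangle$, with $A[z]=A[z,\dots,z]$ |
| $\omega_T$ | $\mathbb P(T\subseteq S)=\binom k{\lvert T\rvert}/\binom d{\lvert T\rvert}$ |

In Appxs. D and E, the constants $c$ and $C$ depend only on $k$ and may change between lines. We call $(d,s)$ *admissible* if $d\ge d_0$ and $1\le s\le c_*d^{k-1}$. The proof increases $d_0$ and decreases $c_*$ finitely many times, depending only on $k$. Every $o(1)$ refers to $d\to\infty$ and is uniform over admissible $s$.

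## B Technical Background

Besides Hoeffding's inequality and Kolmogorov's maximal inequality, we use the following standard results.

**Fact 1 (Hypercontractivity; O'Donnell, 2014, Thm. 9.21).** A polynomial $X$ of degree at most $t$ in independent uniform signs satisfies $\|X\|_{L^j}\le j^{t/2}\|X\|_{L^2}$ for $j\ge2$. We often apply this to $X=\sum_{\mathbf i\text{ distinct}}c(\mathbf i)\sigma_{i_1}\cdots\sigma_{i_k}$, for which $\mathbb EX=0$ and $\mathbb EX^2\le k!\sum c(\mathbf i)^2$.

**Fact 2 (Burkholder, 1973).** For $j\ge2$, martingale differences satisfy $\|\sum_lX_l\|_{L^j}\le C_j(\sum_l\|X_l\|_{L^j}^2)^{1/2}$.

**Fact 3 (Nets; Vershynin, 2018, Cor. 4.2.13).** The unit sphere of $\mathbb R^n$ has a $\frac1{2k}$-net of size at most $(4k+1)^n$. Replacing one argument at a time shows that the norm of a $k$-linear form is at most twice its largest absolute value on this net.

**Fact 4 (Vershynin, 2018, Thm. 4.6.1).** Let a $d\times n$ matrix have independent, centered, isotropic rows with sub-Gaussian norm $O(1)$. With probability at least $1-2e^{-t^2}$, its singular values lie in $\sqrt d\pm C(\sqrt n+t)$.

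**Fact 5 (Esseen, 1966).** For any real random variable $X$ and $\rho>0$,
$$
\sup_y\mathbb P(|X-y|\le\rho)\le C\rho\int_{-1/\rho}^{1/\rho}|\mathbb Ee^{\mathrm itX}|\,dt .
$$

We also need a tail bound strong enough for a union bound over $2^d$ vectors.

**Lemma 1.** *Let $X_1,\dots,X_s$ be martingale differences. Suppose that, conditionally on the past, $|X_l|\le\beta$ and $\|X_l\|_{L^j}\le\nu(j/d)^{k/2}$ for all $j\ge2$. If $u,\theta>0$ satisfy*
$$
\theta\,\nu^{2/k}\beta^{1-2/k}\le\tfrac1{25}\quad\text{and}\quad s\le\frac{u\,d^{k-1}}{2\cdot4^k\nu^2\theta},
$$
*then $\mathbb P(|\sum_lX_l|>u)\le2e^{-\theta ud/2}$.*

*Proof.* A weighted geometric mean of the two bounds gives $\|X_l\|_{L^j}\le\nu^{2/k}\beta^{1-2/k}j/d$ for $j\ge2$. Hence $\|\theta dX_l\|_{L^j}\le2j/25$ for all $j\ge1$, and
$$
\mathbb Ee^{2\theta d|X_l|}\le\sum_{j\ge0}(4e/25)^j\le2 .
$$
Using $e^y\le1+y+\frac12y^2e^{|y|}$ and Cauchy–Schwarz, we obtain, conditionally on the past,
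$$
\mathbb Ee^{\pm\theta dX_l}\le1+\theta^2d^2\|X_l\|_{L^4}^2\le\exp(4^k\nu^2\theta^2d^{2-k}).
$$
The product of these $s$ bounds is at most $e^{\theta ud/2}$. Markov's inequality completes the proof. ∎

In every application, $u$, $\theta$ and $\nu$ are constants, so admissibility ensures the condition on $s$.

## C Learning and Testing

This appendix proves Thm. 2.

**Setup.** Let $\pi$ be the pattern distribution. Split each pattern $S$ into $\lceil D\pi_S\rceil$ copies, and send each record to a uniformly chosen copy of its pattern. This preserves total variation distances. The resulting record law $p$ lives on at most $2Dm^k$ points, each of mass at most $1/D$.

Let $\phi_x$ be the record law when the full vector is always $x\in[m]^d$. The null hypothesis says that $p$ lies in $\mathcal C=\operatorname{conv}\{\phi_x\}$.

Form independent empirical distributions $\hat p_0,\hat p_1,\hat p_2$ from $n$ records each. Let $\hat q$ be the Euclidean projection of $\hat p_0$ onto $\mathcal C$, and put
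$$
Z=D\,(\hat p_1-\hat q)^\top(\hat p_2-\hat q),\qquad r^2=D|p-\hat q|^2,\qquad t=\varepsilon^2/m^k .
$$
The test rejects when $Z>t$.

**Controlling the Residual.** If $\Delta(P)\ge\varepsilon$, Cauchy–Schwarz gives $r^2\ge2t$. If $p\in\mathcal C$, the projection inequality gives
$$
|\hat q-p|^2\le(\hat p_0-p)^\top(\hat q-p)\le\max_x(\hat p_0-p)^\top\phi_x-(\hat p_0-p)^\top p .
$$
The last term has mean zero. Each $D(\hat p_0-p)^\top\phi_x$ is a centered average of $n$ independent variables in $[0,1]$. The sub-Gaussian maximal inequality therefore gives $\mathbb Er^2\le\sqrt{d\log m/(2n)}$.

Projection is a contraction, so also $\mathbb Er^2\le D\,\mathbb E|\hat p_0-p|^2\le D/n$. Thus $r^2\le t/2$ with probability at least $5/6$ once $n\ge C\min\{d\log m/t^2,\ D/t\}$.

**Completing the Proof.** Given $\hat q$, the mean of $Z$ is $r^2$. The covariance $\Sigma$ of the indicator vector of one record satisfies $\Sigma\preceq I/D$ and $\operatorname{tr}\Sigma\le1$. Hence
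$$
\operatorname{Var}(Z\mid\hat q)=D^2\Big(\frac{2(p-\hat q)^\top\Sigma(p-\hat q)}n+\frac{\operatorname{tr}\Sigma^2}{n^2}\Big)\le\frac{2r^2}n+\frac D{n^2}.
$$
By Chebyshev's inequality, the event $|Z-r^2|\ge\frac12\max\{r^2,t\}$ has probability at most $8/(nt)+4D/(nt)^2$. This is at most $1/6$ when $n\ge C\sqrt D/t$. Outside the two failure events, the test is correct. ∎

## D Mixtures of Weak Blocks

For lower bounds, it suffices to use the alphabet $\{\pm1\}$. Mapping any additional symbols to $+1$ turns a joint distribution into a binary one without increasing its distance to a binary family.

This appendix gives general conditions under which two priors of the form (2) are indistinguishable and separated. Appx. E verifies them.

### D.1 Choosing the Base Distribution

We use two settings. Each comes with a deterministic orthogonal projection $\Pi$ on $\mathbb R^d$, and we write $\Pi^\perp=I-\Pi$.

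**Setting I.** The base $Q^\circ$ is uniform, $\Pi=0$, and $\alpha=\alpha_0$. The constant $\alpha_0\in(0,1)$ is chosen in Prop. 2.

**Setting II.** Here $s=s_{\max}:=\lfloor c_*d^{k-1}\rfloor$, and $\alpha\in(0,1/2]$ is arbitrary. The base $Q^\circ$ is uniform on $n_0=\lceil C\log d\rceil$ points of the cube, chosen so that:

- every cell of every $Q^\circ_S$ has mass at least $2^{-k-1}$;
- distinct points have inner product at most $d^{2/3}$ in absolute value.

Independent uniform points satisfy both conditions with positive probability, by Hoeffding's inequality. Let $\Pi$ project onto their span. Their Gram matrix dominates $(d/2)I$ for large $d$, so
$$
|\Pi_{ij}|\le2n_0/d\quad\text{for all }i,j.\tag{3}
$$

In both settings, $(1-\alpha)Q^\circ_S(y)\ge b\,2^{-k}$ for a constant $b>0$.

### D.2 Controlling the Distance Between Priors

Given two distributions of a random block $V$, with expectations $\mathbb E_0$ and $\mathbb E_1$, define
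$$
\mu_j=\sum_{T_1,\dots,T_j}\Big(\prod_{r=1}^j\omega_{T_r}\Big)\Big(\mathbb E_0\prod_{r=1}^j\hat V(T_r)-\mathbb E_1\prod_{r=1}^j\hat V(T_r)\Big)^2,
\qquad
\Gamma(\tau)=\sum_{j\ge1}\frac{\tau^j\mu_j}{j!}.
$$
The sum ranges over nonempty sets of size at most $k$.

**Proposition 1.** *Under the two priors (2), the laws of $N$ records are within total variation distance $s\sqrt{\Gamma(\tau)}$, where $\tau=2N\alpha^2/(bs^2)$.*

*Proof.* First draw a $\operatorname{Poisson}(2N)$ number of records. This number is independent of $P$ and is at least $N$ with probability at least $1/2$. The distance for $N$ records is therefore at most twice the distance in the Poisson experiment.

Change the blocks from one prior to the other one at a time. At each step, condition on the other $s-1$ blocks. As a reference, replace the remaining block by the uniform family. Let $h(S,y)$ be the density of the resulting record law with respect to the uniform law on pairs $(S,y)$. All blocks are nonnegative, so $h\ge b$.

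Inserting a block $V$ adds $(\alpha/s)v$ to this density, where $v(S,y)=\sum_{\emptyset\ne T\subseteq S}\hat V(T)y^T$. The cell counts are independent Poisson variables. Their likelihood ratios against the reference therefore satisfy
$$
\mathbb E_{\rm ref}[\mathcal L_V\mathcal L_{V'}]=\exp\Big(\frac{2N\alpha^2}{s^2}\,\mathbb E_{\rm unif}\frac{vv'}h\Big).
$$
Expanding the exponential gives
$$
\mathbb E_{\rm ref}(\mathbb E_0\mathcal L_V-\mathbb E_1\mathcal L_V)^2
=\sum_{j\ge1}\frac{(2N\alpha^2/s^2)^j}{j!}\,\mathbb E_{\rm unif}\frac{(\mathbb E_0v^{\otimes j}-\mathbb E_1v^{\otimes j})^2}{h^{\otimes j}}
\le\Gamma(\tau).
$$
The inequality uses $h\ge b$ and Parseval's identity. Each step thus costs at most $\frac12\sqrt{\Gamma(\tau)}$ in total variation. Summing over the steps proves the claim. ∎

### D.3 Constructing a Bounded Certificate

Let $M(\mathbf i)=\tilde{\mathbb E}_{\bar V}[x_{i_1}\cdots x_{i_k}]$ be the moment tensor of $\bar V$. We require the following of the alternative prior.

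**Assumption 1.** Block $l$ is generated from a parameter $W_l$, labels $(a_{l,i})_{i\le d}$, and uniform signs $(\sigma_{l,i})_{i\le d}$, all independent. Moreover:

1. $\hat V_l(T)$ equals $\sigma_l^T$ times a function of $W_l$ and the labels. The matrix $(\tilde{\mathbb E}_{V_l}x_ix_j)_{i,j}$ is positive semidefinite.
2. There is a function $f$ with $|f|\le1$, and there are constants $\kappa,\eta>0$, with the following property. Define $A=\sum_lA_l$, where
$$
A_l(\mathbf i)=\sigma_{l,i_1}\cdots\sigma_{l,i_k}\,f(W_l;a_{l,i_1},\dots,a_{l,i_k})
$$
on distinct tuples and $A_l=0$ elsewhere. For admissible $(d,s)$ and any deterministic set $\mathcal Z$ of at most $2^d$ vectors with $\|z\|=1$, with probability at least $0.95$,
$$
\max_{z\in\mathcal Z}A[z]\le\kappa\qquad\text{and}\qquad\langle A,M\rangle\ge\kappa+\eta.\tag{4}
$$

The entries of $A$ are typically of order $\sqrt s$, but the largest may be of order $\sqrt{s\log d}$. Using $A$ directly in (1) would lose a logarithm. We avoid this by stopping the sum at each entry once it becomes large. Write $B^\perp$ for a tensor $B$ with $\Pi^\perp$ applied in every slot.

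**Lemma 2.** *Let $A$ and $\mathcal Z$ be as above, and fix $\delta>0$. There is a constant $K$ such that, for admissible $(d,s)$ and with probability at least $0.98$, we can write $A=B+R$, where $R$ is supported on distinct tuples and*
$$
\|B\|_\infty\le(K+1)\sqrt s,\qquad\|R\|_2\le\delta\sqrt s,\qquad\max_{z\in\mathcal Z}|R[z]|\le\delta,\qquad\|B^\perp-B\|_\infty=o(\sqrt s).
$$

*Proof.* Condition on all parameters $W_l$. Let $w_l(\mathbf i)$ indicate that $|\sum_{r\le t}A_r(\mathbf i)|>K\sqrt s$ for some $t<l$. With entrywise products, put
$$
R=\sum_lw_lA_l,\qquad B=\sum_l(1-w_l)A_l .
$$
Both sums are martingales if we reveal all labels first and then the signs block by block. The first bound holds by construction.

*The second bound.* Kolmogorov's inequality gives $\mathbb P(w_l(\mathbf i)=1)\le K^{-2}$. Hence $\mathbb E\|R\|_2^2\le s/K^2$. For $K\ge10/\delta$, the bound holds with probability at least $0.99$.

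*The third bound.* Call $w_l$ *thin* if each axis-parallel line of $[d]^k$ contains at most $2d/K^2$ ones. Fix a line, and condition on the labels and signs of its $k-1$ fixed indices. The entries of $w_s$ along the line are then independent, with means at most $K^{-2}$. By Hoeffding's inequality and a union bound, $w_s$ is thin with probability $1-o(1)$. In that case every $w_l\le w_s$ is thin.

For this part of the proof, we may therefore replace each $w_l$ by zero whenever it is not thin. The weights remain predictable.

Split $z\in\mathcal Z$ as $z'+z''$, where $z'$ keeps the entries of magnitude above a constant $H$. Then $z'$ has at most $d/H^2$ nonzero entries, and the entries of $z''$ are at most $H$ in magnitude. Expand $R[z]$ into $2^k$ terms.

Consider first $R[z']$. For deterministic $z^1,\dots,z^k$ of normalized norm at most one, the differences $(w_lA_l)[z^1,\dots,z^k]$ satisfy Lem. 1 with $\beta=1$ and $\nu=\sqrt{k!}$, by Fact 1. Thus
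$$
\mathbb P\big(|R[z^1,\dots,z^k]|>2^{-k-1}\delta\big)\le2e^{-c\delta d},
$$
where $c$ does not depend on $H$ or $K$. Put $n=\lfloor d/H^2\rfloor$. By Fact 3, all vectors with at most $n$ nonzero entries are controlled by $\binom dn(4k+1)^{kn}$ such tuples. For large constant $H$, this count is at most $e^{c\delta d/2}$. Hence $|R[z']|\le2^{-k}\delta$ for all $z\in\mathcal Z$ with probability $1-o(1)$.

Each remaining term has $z''$ in some slot. Summing over that slot first and using thinness gives
$$
d^{-2k}\sum_{\mathbf i}w_l(\mathbf i)\prod_r(z^r_{i_r})^2\le\frac{2H^2}{K^2}\,d^{-k}.
$$
Lem. 1 now applies with $\beta=1$ and $\nu=\sqrt{2\,k!}\,H/K$. Take $u=2^{-k}\delta$ and $\theta=2/u$, and choose $K$ large enough to satisfy its first condition. Each term exceeds $u$ in magnitude with probability at most $2e^{-d}$. There are at most $2^{d+k}$ terms in total, so the third bound holds with probability $1-o(1)$.

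*The fourth bound.* This is trivial in Setting I. In Setting II, each entry of $B^\perp-B$ is a signed sum of fewer than $2^k$ expressions
$$
\sum_{\mathbf i}B(\mathbf i)\,u^1_{i_1}\cdots u^k_{i_k}.
$$
Each $u^r$ is a coordinate vector or a column of $\Pi$, and at least one is a column of $\Pi$. Since $|\Pi e_i|^2=\Pi_{ii}$, (3) gives $\prod_r|u^r|\le\sqrt{2n_0/d}$.

By Facts 1 and 2, each expression has $L^{8k}$ norm at most $C\sqrt{sn_0/d}$. It exceeds $d^{1/4}$ times this value with probability at most $d^{-2k}$. A union bound over at most $(2d)^k$ expressions finishes the proof. ∎

**Proposition 2.** *Under Assumption 1, there is a choice of $\alpha_0$ such that, in both settings and for admissible $(d,s)$, $\Delta(P)\ge c\alpha/\sqrt s$ with probability at least $0.9$.*

*Proof.* Let $\mathcal Z$ consist of the nonzero vectors $\Pi^\perp x$, for $x\in\{\pm1\}^d$, rescaled to normalized norm one. Apply Lem. 2 with $\delta=\eta/24$, and define
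$$
g(x)=(\kappa+\delta)\|\Pi^\perp x\|^2-B[\Pi^\perp x].
$$

*Nonnegativity.* For $z=\Pi^\perp x$ we have $\|z\|\le1$. By (4) and Lem. 2,
$$
B[z]=A[z]-R[z]\le(\kappa+\delta)\|z\|^k\le(\kappa+\delta)\|z\|^2 .
$$

*Local representation.* Draw $\mathbf i$ uniformly from $[d]^k$, and then draw $S$ uniformly among the patterns containing its entries. By symmetry, $S$ is uniform. Hence $g=D^{-1}\sum_Sg_S$, where
$$
g_S(x_S)=\mathbb E\big[(\kappa+\delta)(1-d\,\Pi_{i_1i_2}x_{i_1}x_{i_2})-B^\perp(\mathbf i)\,x_{i_1}\cdots x_{i_k}\ \big|\ S\big].
$$
Lem. 2 and (3) give $\|g_S\|_\infty\le C\sqrt s$. Here we use $\Pi=0$ in Setting I and $n_0\le\sqrt s$ in Setting II.

*Value on the blocks.* The second-moment matrix of $\bar V$ is positive semidefinite, so $\tilde{\mathbb E}_{\bar V}\|\Pi^\perp x\|^2\le1$. Therefore
$$
\tilde{\mathbb E}_{\bar V}g\le\kappa+\delta-\langle A,M\rangle+\langle R,M\rangle-\langle B^\perp-B,M\rangle .
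$$
If some index occurs an odd number of times in $\mathbf i$, then $M(\mathbf i)$ is an average of $s$ independent centered variables in $[-1,1]$. Thus $\mathbb EM(\mathbf i)^2\le1/s$. With probability at least $0.99$, the restriction of $M$ to distinct tuples has norm $\|\cdot\|_2$ at most $10/\sqrt s$, and then $|\langle R,M\rangle|\le10\delta$.

The tuples in which every index occurs an even number of times form an $O(d^{-k/2})$ fraction. Hence $\mathbb E\|M\|_1\le C/\sqrt s$, and the last inner product is $o(1)$ in probability on the event of Lem. 2. Combining these events with (4), with probability at least $0.9$,
$$
\tilde{\mathbb E}_{\bar V}g\le-\eta+12\delta=-\eta/2 .
$$

*Value on the base.* In Setting II, $g$ vanishes on the support of $Q^\circ$. In Setting I, $\mathbb E_{Q^\circ}g=\kappa+\delta$, and we choose $\alpha_0$ so that $(1-\alpha_0)(\kappa+\delta)\le\alpha_0\eta/4$. In both cases $\tilde{\mathbb E}_Pg\le-\alpha\eta/4$, and (1) gives the claim. ∎

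## E The Two Constructions

For each $k$, we construct a compatible null block and an alternative block satisfying Assumption 1, such that
$$
\Gamma(\tau)\le C\,d^{-2(k-1)}\quad\text{whenever }\tau\le c\,d.\tag{5}
$$

### E.1 Pairs

**Setup.** Let $k=2$. Define a block by
$$
\hat V(\{i\})=0,\qquad\hat V(\{i,j\})=\sigma_i\sigma_j\cos(a_i-a_j).
$$
The labels are uniform on $\{0,\pi/2\}$ under the null and on $[0,\pi)$ under the alternative. The null block is compatible: take $X_i=\sigma_it_{a_i}$, where $t_0$ and $t_{\pi/2}$ are independent uniform signs.

Put $\theta_i=a_i+\pi\mathbf 1\{\sigma_i=-1\}$, so that the correlations are $\cos(\theta_i-\theta_j)$. They form a Gram matrix, and the first part of Assumption 1 holds.

**Comparing the Moments.** View $j$ pairs as a multigraph. The product of their correlations is the average, over all orientations, of $\exp(\mathrm i\sum_vn_v\theta_v)$. Here $n_v$ is the out-degree minus the in-degree of $v$.

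The null expectation of this term indicates that all $n_v$ are divisible by $4$. The alternative expectation indicates that all $n_v$ vanish. Since $\sum_vn_v=0$, the two moments differ only if all degrees are even and at least two vertices have degree at least four. The difference is at most one.

To specify such a sequence of pairs, first match its $2j$ endpoints into couples with equal values. Then select two disjoint pairs of couples with equal values, and choose the $j-2$ free values. This gives at most $(2j-1)!!\,j^4d^{j-2}\le2^jj!\,j^4d^{j-2}$ sequences. Each pair has weight $\omega_T=1/D\le4/d^2$. Hence
$$
\Gamma(\tau)\le d^{-2}\sum_{j\ge1}j^4(8\tau/d)^j,
$$
which proves (5).

**Verifying the Witness.** Under the alternative, let $\Phi$ be the $d\times2s$ matrix with rows $(\cos\theta_{l,i},\sin\theta_{l,i})_{l\le s}$. Take $f(a,a')=\cos(a-a')$. Then $A=\Phi\Phi^\top-sI$ and $M=\Phi\Phi^\top/s$. The matrix $\Phi\Phi^\top$ has trace $sd$ and rank at most $2s$, so its squared Frobenius norm is at least $sd^2/2$. It follows that
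$$
\langle A,M\rangle\ge\tfrac12-\tfrac sd.\tag{6}
$$

We next show that the range of $\Phi$ stays away from $\mathcal Z$. Let $\rho\in(0,0.4)$ be a small constant. The rows of $\sqrt2\,\Phi$ satisfy Fact 4. For admissible $(d,s)$, with probability $1-o(1)$,
$$
\text{all squared singular values of }\Phi\text{ lie in }(1\pm\rho^2/2)\,d/2.\tag{7}
$$

Fix $u\in\mathbb R^{2s}$ with $|u|\ge1$. The coordinates of $\Phi u$ are independent. Each is distributed as $\sum_lr_l\cos\theta_l$, with independent uniform angles and $\sum_lr_l^2\ge1$. Its characteristic function is $\prod_lJ_0(r_lt)$, where $J_0$ is the Bessel function.

We have $J_0(t)=1-t^2/4+O(t^4)$ near zero, $|J_0(t)|<1$ for $t\ne0$, and $J_0(t)=O(|t|^{-1/2})$ at infinity. Thus $|J_0(t)|\le(1+ct^2)^{-1/4}$ for some $c>0$. The product obeys the same bound, because $\prod_l(1+cr_l^2t^2)\ge1+ct^2$.

By Fact 5, each coordinate lies within $3\rho$ of any given number with probability at most $C\sqrt\rho$. The event $\|\Phi u-z\|\le2\rho$ requires this of at least half the coordinates. Therefore
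$$
\mathbb P(\|\Phi u-z\|\le2\rho)\le2^d(C\sqrt\rho)^{d/2}.\tag{8}
$$

Suppose that (7) holds and some $z\in\mathcal Z$ is within normalized distance $\rho$ of the range of $\Phi$. Its projection is then $\Phi u$ with $1\le|u|\le2$. This shell has a $\rho$-net of size at most $(5/\rho)^{2s}$, and some net point $u'$ satisfies $\|\Phi u'-z\|\le2\rho$. For $s\le d/16$, (8) bounds the probability of this event by
$$
2^d\,(5/\rho)^{d/8}\,2^d(C\sqrt\rho)^{d/2}\le(C'\rho^{1/8})^d .
$$
Fix $\rho$ so that this is $o(1)$. Outside these events, every $z\in\mathcal Z$ satisfies
$$
A[z]\le d^{-2}|\Phi^\top z|^2\le\tfrac12(1+\rho^2/2)(1-\rho^2)\le\tfrac12-\rho^2/4 .
$$
Together with (6), this proves (4) with $\kappa=\frac12-\rho^2/4$ and $\eta=\rho^2/8$, provided $c_*\le\rho^2/8$.

### E.2 Larger Patterns

**Setup.** Let $k\ge3$ and $L=4k$. We need three ingredients.

First, let $\zeta$ follow the $L$-point Gauss–Hermite quadrature distribution. It is symmetric, has finite support, is never zero, and has the same first $L$ moments as a standard Gaussian.

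Second, choose distinct positive numbers $\lambda_1,\dots,\lambda_{L-1}$ with sum below $1/2$. The map from these numbers to their power sums of orders $2,\dots,L$ has a nonsingular Jacobian, by the Vandermonde formula. By the inverse function theorem, for small $c_0>0$ there are positive numbers $\lambda'_r$, also with sum below $1/2$, such that
$$
\sum_r(\lambda_r')^2=\sum_r\lambda_r^2-c_0,\qquad\sum_r(\lambda'_r)^j=\sum_r\lambda_r^j\quad(3\le j\le L).\tag{9}
$$
Fix such a $c_0$ with $\sqrt{c_0}\max|\zeta|\le2^{-k-1}$.

Third, let $q=2^p-1$ be a large constant, chosen below. Draw a uniform bijection $\psi:[q]\to\mathbb F_2^p\setminus\{0\}$ and uniform signs $y\in\{\pm1\}^q$. Given these, let $F$ be the distribution of $(y_a(-1)^{\psi(a)\cdot h})_{a\le q}$ for uniform $h\in\mathbb F_2^p$. Its coefficients are
$$
\hat F(I)=y^I\,\mathbf 1\Big\{\sum_{a\in I}\psi(a)=0\Big\}.
$$
They vanish for $|I|\in\{1,2\}$. For nonempty $I$, they are centered and uncorrelated, with variances $v_{|I|}\le1$.

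For large $q$, we have $v_k\ge1/(2q)$. Indeed, the first $k-1$ vectors are linearly independent with probability at least $1/2$. Their sum is then a new nonzero vector, which the last vector equals with probability at least $1/q$.

**The Gadgets.** With independent copies $F_r$ of $F$, define the random distribution
$$
W^0=\Big(1-\sum_r\lambda_r\Big)\mathrm{Unif}+\sum_r\lambda_rF_r
$$
on $\{\pm1\}^q$. Define $W'$ in the same way from $\lambda'$. Obtain a family $W^1$ on $q$ bits by adding independent noise to the coefficients of $W'$:
$$
\hat W^1(I)=\hat W'(I)+\sqrt{c_0v_{|I|}}\,\zeta_I,\qquad3\le|I|\le k,
$$
where the $\zeta_I$ are copies of $\zeta$. On any set of at most $k$ bits, its density relative to uniform is at least $\frac12-2^k2^{-k-1}=0$. Thus $W^1$ is a consistent family of probability distributions.

The coefficient vectors of $W^0$ and $W^1$ have the same joint cumulants up to order $L$. Both are centered. At order two, the noise restores the deficit $c_0$ in (9). At orders $3,\dots,L$, the noise has zero cumulants and (9) applies. Their joint moments up to order $L$ therefore agree.

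To form a block, take $W=W^0$ under the null and $W=W^1$ under the alternative. Draw uniform labels $a_i\in[q]$ and signs $\sigma_i$. Let $V_S$ be the law of $(\sigma_it_{a_i})_{i\in S}$, where the required bits of $t$ follow $W$. Equivalently,
$$
\hat V(T)=\sigma^T\,\hat W(\operatorname{odd}(T)),
$$
where $\operatorname{odd}(T)$ is the set of labels occurring an odd number of times in $T$.

The null block is compatible, because $W^0$ is a joint distribution. In both cases, the second-moment matrix is $(\sigma_i\sigma_j\mathbf 1\{a_i=a_j\})$, which is positive semidefinite.

**Comparing the Moments.** A sequence $T_1,\dots,T_j$ contributes to $\mu_j$ only if three conditions hold:

- no set is a singleton, since singleton coefficients vanish;
- more than $L$ sets have size at least three, since only these coefficients depend on $W$;
- every variable occurs an even number of times.

The indicator of the last condition is $\mathbb E\prod_r\sigma^{T_r}$, and each squared difference is at most $4$. Put $e_t=\sum_{|T|=t}\omega_T\sigma^T$. Then
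$$
\mu_j\le4\sum_{t_1,\dots,t_j}\mathbb E\prod_re_{t_r},
$$
where the sum ranges over $t_r\in\{2,\dots,k\}$ with $\sum_rt_r\ge2j+L$.

We have $|e_t|\le2^k$ and $\|e_t\|_{L^2}\le Cd^{-t/2}$. Fact 1 gives $\|e_t\|_{L^j}\le C\min\{1,j/d\}^{t/2}$. By Hölder's inequality, $\mu_j\le C^j(j/d)^{j+L/2}$. Hence
$$
\Gamma(\tau)\le d^{-2k}\sum_{j\ge1}j^{2k}(Ce\tau/d)^j,
$$
which proves (5).

**Verifying the Witness.** Under the alternative, define a symmetric tensor $\gamma_l$ on $[q]^k$. At a distinct tuple with entry set $I$, its value is $\operatorname{sign}\zeta_{l,I}$; elsewhere it is zero. We include the noise in the parameter $W_l$.

On fixed Euclidean unit vectors, the unnormalized form $\gamma_l(u^1,\dots,u^k)$ is a Rademacher sum of variance at most $k!$. By Hoeffding's inequality and Fact 3, its norm is at most $C_1\sqrt q$ with probability at least $0.995$, where $C_1$ is independent of $q$. Call the block *good* in this case, and otherwise reset $\gamma_l=0$. The law of $\gamma_l$ remains symmetric under negation. By Markov's inequality, at least half the blocks are good with probability at least $0.99$. Take $f(W_l;\cdot)=\gamma_l$.

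Let $\Phi_l$ be the $d\times q$ matrix whose $i$th row has the entry $\sigma_{l,i}$ in column $a_{l,i}$ and zeros elsewhere. By Hoeffding's inequality, with probability $1-o(1)$,
$$
\text{all entries of }\ d^{-1}\Phi_l^\top\Phi_{l'}-q^{-1}\mathbf 1\{l=l'\}I\ \text{ have magnitude at most }d^{-1/3},\ \text{for all }l,l'.\tag{10}
$$

*The lower bound in (4).* Let $M_l$ be the moment tensor of $V_l$, so that $\langle A,M\rangle=s^{-1}\sum_{l,l'}\langle A_l,M_{l'}\rangle$.

Given the parameters and labels, the terms with $l\ne l'$ form a combination of the orthonormal monomials $\sigma_l^S\sigma_{l'}^S$. There are at most $s^2D$ of these, each with coefficient at most $C/(sd^k)$ in magnitude. Their sum has second moment $O(d^{-k})$, so it is $o(1)$ in probability.

On (10), a diagonal term equals
$$
\langle A_l,M_l\rangle=q^{-k}\sum_{\mathbf a\text{ distinct}}\gamma_l(\mathbf a)\,\hat W_l(\{a_1,\dots,a_k\})+o(1).
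$$
For a good block and large $q$, the noise contributes at least $\frac12\sqrt{c_0/(2q)}\,\min|\zeta|$. The distribution $W'$ contributes
$$
q^{-k}\,\mathbb E_{t\sim W'}\gamma_l(t,\dots,t)\ge-C_1q^{(1-k)/2},
$$
which is of smaller order in $q$ because $k\ge3$. The other blocks contribute zero.

There is therefore $c_1>0$, independent of $q$, such that for every large fixed $q$ and admissible $(d,s)$,
$$
\langle A,M\rangle\ge2\kappa,\qquad\kappa:=c_1/\sqrt q,
$$
with probability at least $0.98$. We now fix $q$, large enough that also $C_1\sqrt q\,(2/q)^{k/2}\le\kappa/2$.

*The upper bound in (4).* For $z\in\mathcal Z$, put $u_l=\Phi_l^\top z/d$. Then $A_l[z]=\gamma_l(u_l,\dots,u_l)$. We split the blocks according to whether $|u_l|$ exceeds a small constant $\rho$.

The variables $X_l=A_l[z]\,\mathbf 1\{|u_l|\le\rho\}$ are independent and symmetric. They satisfy Lem. 1 with $\nu=\sqrt{k!}$ and $\beta=C_1\sqrt q\,\rho^k$. Take $u=\kappa/2$ and $\theta=2/u$. Since $k\ge3$, a small enough $\rho$ satisfies the first condition of that lemma. Thus $\sum_lX_l\le\kappa/2$ for all $z\in\mathcal Z$, except with probability $2^{d+1}e^{-d}=o(1)$.

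For the other blocks, let $J_*=\lfloor2/(q\rho^2)\rfloor+1$. On (10) and for large $d$, any set $J$ of at most $J_*$ blocks has a concatenated matrix $(\Phi_l)_{l\in J}$ of squared operator norm at most $2d/q$. Hence $\sum_{l\in J}|u_l|^2\le2/q$. Fewer than $J_*$ blocks can therefore have $|u_l|>\rho$, and together they contribute at most
$$
C_1\sqrt q\sum_{l:\,|u_l|>\rho}|u_l|^k\le C_1\sqrt q\,(2/q)^{k/2}\le\kappa/2 .
$$
This proves (4) with $\eta=\kappa$.

### E.3 Completing the Proof

**Part 2 of Thm. 3.** Use the blocks of Appx. E.1 for $k=2$ and those of Appx. E.2 for $k\ge3$. Suppose that $N\le c\,ds^2/\alpha^2$. By Prop. 1 and (5), the two laws of the sample are within total variation distance $Cs/d^{k-1}$. This is at most $0.1$ for small $c_*$.

The null prior is supported on compatible families. By Prop. 2, the alternative has $\Delta(P)\ge c\alpha/\sqrt s$ with probability at least $0.9$. At this separation, the two worst-case errors of any test sum to at least $0.8$, which exceeds $2/3$. Thus, for some constant $c_2>0$,
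$$
\begin{aligned}
N^\star(d,\varepsilon)&\ge c\,ds^2&&\text{if }\varepsilon\le c_2/\sqrt s\text{ and }1\le s\le s_{\max},\\
N^\star(d,\varepsilon)&\ge c\,ds_{\max}^2/\alpha^2&&\text{if }\varepsilon\le c_2\alpha/\sqrt{s_{\max}}\text{ and }0<\alpha\le1/2 .
\end{aligned}
$$

Let $\varepsilon\le c_2/2$. If $\varepsilon\ge c_2/(2\sqrt{s_{\max}})$, use the first line with $s=\lfloor c_2^2/(4\varepsilon^2)\rfloor$. This gives $N^\star\ge c\,d/\varepsilon^4$. Otherwise, use the second line with $\alpha=\varepsilon\sqrt{s_{\max}}/c_2$. This gives $N^\star\ge c\,ds_{\max}/\varepsilon^2\ge c\,d^k/\varepsilon^2$. All families used are consistent and have positive semidefinite second-moment matrices.

**Part 1 of Thm. 3.** Group the patterns by their smallest element, and pair them within groups. Only one group is a singleton, so we obtain at least $(D-1)/3\ge D/6$ disjoint pairs.

Let $\beta=6\varepsilon\le1$. For a pair $e=(S,S')$ with smallest element $i$, draw a uniform sign $\xi_e$ and set
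$$
P_S(y)=2^{-k}(1+\beta\xi_ey_i),\qquad P_{S'}(y)=2^{-k}(1-\beta\xi_ey_i).
$$
Unpaired patterns are uniform. Within each pair, the two marginals of variable $i$ are at total variation distance $\beta$. By the triangle inequality, $\Delta(P)\ge\beta/6=\varepsilon$.

Compare the mixture law of $N$ records with the law under the uniform family. With $\xi'$ an independent copy of $\xi$,
$$
1+\chi^2=\mathbb E\Big(1+\frac{2\beta^2}D\sum_e\xi_e\xi'_e\Big)^N\le\exp(N^2\beta^4/D).
$$
For $N\le\sqrt D/(2\beta^2)$, the total variation distance is at most $\frac12\sqrt{e^{1/4}-1}<1/3$. Hence $N^\star\ge c\,d^{k/2}/\varepsilon^2$ for every $d>k$. This completes the proof of Thm. 3. ∎

**Proof of Thm. 1.** The upper bound is Thm. 2 with $D=\binom dk$. For $d\ge d_0$, the lower bound follows from the two parts of Thm. 3. For $k<d<d_0$, the claimed rate is $\Theta(1/\varepsilon^2)$, and the first part suffices. ∎
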